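\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\LC}{\epsilon_{\rm LC}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\tr}{tr}

\title{Learning curves for stationary Gaussian processes:
Accuracy of the eigenvalue approximation in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the learning curve of Gaussian process regression, with
correctly specified prior and noise, can be predicted from the spectrum
of the covariance function. For Poisson inputs in $\R^d$ with $d$ large,
we show that Sollich's self-consistent (LC) approximation is accurate for
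\emph{every} continuous stationary covariance function, at every input
density and every noise level including zero. It holds up to factors
$1\pm e^{-cd}$ in the error and the density, and an additive remainder
which is a doubly exponentially small fraction of the prior variance.
For bounded spectral densities that decrease with a norm of the
frequency, which include the RBF, Ornstein--Uhlenbeck and Mat\'ern cases,
we remove the remainder. The exponential dependence on $d$ is optimal up
to the value of $c$. We also obtain bounds, with a remainder, for periodic
covariance functions whose learned frequencies are not concentrated on a
low-dimensional affine subspace.
\end{abstract}

\section{Introduction: Learning curves and spectra}

The learning curve of a Gaussian process is its posterior variance,
averaged over test and training inputs, as a function of the number $n$
of examples. Its best known approximation is the `lower continuous' (LC)
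formula of~\cite{S99,SH}. If $\lambda_i$ are the eigenvalues of the
covariance function and $\sigma^2$ is the noise level, this reads
\begin{equation}
\LC(n)=\kappa N,\qquad
N=\sum_i\frac{\lambda_i}{\lambda_i+\kappa},\qquad
n=N+\frac{\sigma^2}{\kappa},
\label{LC}
\end{equation}
where the last equation determines $\kappa$. Related formulas were
obtained by variational methods~\cite{MO}, and are now widely used for
kernel regression and wide neural networks~\cite{BCP}.

Sollich and Halees~\cite{SH} found that (\ref{LC}) works well for
stationary covariance functions with uniform inputs. They also exhibited
a discrete scenario with the same eigenvalues and a very different
learning curve. They therefore asked for a class of problems in which the
spectrum does suffice. We show that, in the sense made precise below, the
stationary processes on a high-dimensional Euclidean space form such a
class.

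Let $\theta$ be a zero mean Gaussian process on $\R^d$ with continuous
covariance function $C(x-x')$. By Bochner's theorem
$C(x)=\int e^{2\pi ik\cdot x}\,\mathsf S(dk)$. Let $S(k)$ be the density
of the absolutely continuous part of $\mathsf S$. Observations at a set
$X=\{x_l\}$ of inputs leave the posterior variance
\begin{equation}
\eps(x,X)=\inf_{c}\ \int\Big|e^{2\pi ik\cdot x}-\sum_lc_le^{2\pi ik\cdot x_l}
\Big|^2\mathsf S(dk)+\sigma^2\sum_l|c_l|^2 .
\label{var}
\end{equation}
Here only finitely many weights $c_l$ are nonzero; allowing complex
weights does not change the infimum. We take $X$ to be a Poisson process
$X_\rho$ of density $\rho$, the infinite volume version of uniformly
distributed inputs. The learning curve is $\eps(\rho)=\E\,\eps(0,X_\rho)$,
and (\ref{LC}) becomes
\begin{equation}
\LC(\rho)=\kappa N,\qquad N=\int\frac{S(k)}{S(k)+\kappa}\,dk,\qquad
\rho=N+\frac{\sigma^2}{\kappa}.
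\label{LCcont}
\end{equation}
For $\sigma=0$ we define $\LC$ by the limit $\sigma\downarrow0$. Both
$\eps$ and $\LC$ are non-increasing in $\rho$.

\begin{theorem}\label{th:all}
There are absolute constants $c>0$ and $d_0$ with the following property.
Let $d\ge d_0$ and $\delta=e^{-cd}$. For every continuous stationary
covariance function on $\R^d$, every $\rho>0$ and every $\sigma\ge0$,
\begin{equation}
(1-\delta)\,\LC((1+\delta)\rho)\le\eps(\rho)\le
(1+\delta)\,\LC((1-\delta)\rho)+C(0)\,e^{-1/\delta}.
\label{main}
\end{equation}
More precisely, for every $z>0$,
\begin{equation}
\E\min\{\eps(0,X_\rho),z\}\le(1+\delta)\,\LC((1-\delta)\rho)+z\,e^{-1/\delta}.
\label{trunc}
\end{equation}
\end{theorem}

No isotropy, differentiability or decay of correlations is assumed. The
remainder allows for extremely rare data sets, such as those with a large
gap around the test input. It can matter only when $\LC/C(0)$ is doubly
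exponentially small in $d$. For the usual covariance functions we can
dispense with it even then.

\begin{theorem}\label{th:mono}
In the setting of Theorem~\ref{th:all}, suppose that
$\mathsf S(dk)=\psi(\|k\|)\,dk$, where $\|\cdot\|$ is any norm and $\psi$
is bounded and non-increasing. Then for all $\rho>0$ and $\sigma\ge0$,
\[
(1-\delta)\,\LC((1+\delta)\rho)\le\eps(\rho)\le(1+\delta)\,\LC((1-\delta)\rho).
\]
In particular, for a Mat\'ern covariance function with smoothness $\nu$
and arbitrary length scales,
$|\ln(\eps(\rho)/\LC(\rho))|\le4(1+\nu/d)\,\delta$.
\end{theorem}

The proof uses far less than monotonicity
(Proposition~\ref{pr:blur}). Periodic covariance functions are treated in
Theorem~\ref{th:torus}. In Section~\ref{sec:sharp} we show that $\delta$
cannot decay faster than exponentially.

The closest earlier result is due to Nordio, Chiasserini and
Viterbo~\cite{NCV}. For a flat spectrum on a cube, they showed by a moment
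calculation that the eigenvalue distribution of the sampling matrix tends
to the Marchenko--Pastur law as $d\to\infty$. This gives (\ref{LCcont})
for that spectrum at fixed density and fixed positive noise. The limit of
large noise is treated in~\cite{LG}, and power law exponents in~\cite{JBM}.

General proofs of formulas such as (\ref{LC}) assume that quadratic forms
in the eigenfunctions concentrate~\cite{BZ,CM,MS,FMPW}. This covers, for
example, inner product kernels on spheres with polynomially many
examples~\cite{MS}. It fails in our setting, for every $d$. Indeed, take
a flat spectrum on a large torus, and the quadratic form obtained by
compressing the indicator function of half the torus to the span of the
eigenfunctions. Its normalized value is close to $1$ on most of that half
and close to $0$ on most of the other.

We therefore fix the test input and use concentration with respect to the
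\emph{training} inputs. This is governed by a fourth order statistic of
the eigenfunctions (Section~\ref{sec:finite}), the kind of quantity that
obstructs the perturbation theory in~\cite{SH}. The statistic depends on
the covariance function, but the sharp Hausdorff--Young inequality bounds
it by $0.77^d$ for all stationary covariance functions at once
(Section~\ref{sec:dim}). Rare data sets require a different argument,
given in Section~\ref{sec:rare}.

\section{Bounds for periodic covariance functions}
\label{sec:finite}

In this section the inputs are uniform on a $d$-dimensional torus, the
covariance function is continuous, stationary and nonzero, and $\sigma>0$.
The eigenvalues $\lambda_k$ are then labelled by $k\in\Z^d$. We write
$D_m$ for $m$ independent inputs, $\eps(m)=\E\,\eps(x,D_m)$, and
$\langle\cdot\rangle_x$ for the input average. Fix a real number $n>0$,
take $\kappa$ and $N$ from (\ref{LC}), and define
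\[
w_k=\frac{\lambda_k}{\lambda_k+\kappa},\qquad
\En=\frac1{n^3}\sum_{k_1+k_2=k_3+k_4}w_{k_1}w_{k_2}w_{k_3}w_{k_4}.
\]

\begin{proposition}\label{pr:finite}
There is an absolute constant $u_0>0$ such that, if $0<u\le u_0$ and
$\En+1/n\le u^{180}$, then for all $z>0$
\begin{align}
\eps(m)&\ge(1-4u)\,\LC(n) &&\text{if } m\le(1-2u)n,\label{flow}\\
\E\min\{\eps(x,D_m),z\}&\le(1+2u)\,\LC(n)+ze^{-1/u}
&&\text{if } m\ge(1+4u)n.\label{fup}
\end{align}
\end{proposition}

To prove this, choose real orthonormal eigenfunctions $\phi_k$. Let $a(x)$
be the vector with entries $(w_k/n)^{1/2}\phi_k(x)$, and put $a_l=a(x_l)$.
By stationarity $|a(x)|^2=N/n=:\beta$. Set
\[
M=n\langle aa\T\rangle_x={\rm diag}(w_k),\qquad R=I-M,\qquad
\tau=1-\beta=\frac{\sigma^2}{n\kappa}.
\]
The operator $M$ has trace $N$, and $R$ has a bounded inverse. In these
coordinates the usual expression for the posterior variance is
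\begin{equation}
\eps(x,D_m)=n\kappa\;a(x)\T\Big(R+\tau^{-1}\sum_{l\le m}a_la_l\T\Big)^{-1}a(x),
\qquad \LC(n)=n\kappa\beta .
\label{white}
\end{equation}
Both $R$ and $\tau$ can be arbitrarily small. We therefore introduce an
offset $v$, as in~\cite{SH}, together with some extra noise $s$:
\[
t=\tau+s\beta,\qquad
G_m=\Big(R+vM+t^{-1}\sum_{l\le m}a_la_l\T\Big)^{-1},\qquad
g_m(x)=a(x)\T G_ma(x).
\]
For $s,v\in(0,1]$ we have $s\le t\le1$ and $\|G_m\|\le1/v$. The law of
$g_m(x)$ does not depend on $x$. In Appendix~\ref{app:reg} we prove the
following.

\begin{lemma}\label{le:reg}
Under the hypotheses of Proposition~\ref{pr:finite}, let
$s,v\in[u^3,1]$, $m+1\le2n$ and $r=\E\,g_m(x)/\beta$.
\begin{itemize}
\item[(a)] The variable $g_m(x)/\beta$ has variance at most $u^8$, and
exceeds $r+1/2$ with probability at most $e^{-1/(8u^8)}$.
\item[(b)] If $m\ge(1+s)n$ then $r\le1+u$. If $m+1\le(1-v)n$ then
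$r\ge1-u$.
\end{itemize}
\end{lemma}

The offset decreases the error and the extra noise increases it. So we
have to remove the noise to obtain a lower bound, and the offset to obtain
an upper bound.

\paragraph{The lower bound.}
Take $v=u$, $s=u^2$ and $m=\lceil(1-2u)n\rceil$. Let $\tilde G\preceq G_m$
be defined with $\tau$ in place of $t$. Write $R_v=R+vM\succeq vM$, and
let $K$ be the $m\times m$ matrix with entries $a_l\T R_v^{-1}a_{l'}$.
Since $\tr(I-R_vG_m)=\tr K(K+t)^{-1}$,
\begin{align*}
v\tr M(G_m-\tilde G)&\le\tr R_v(G_m-\tilde G)\\
&=\tr\big[K(K+\tau)^{-1}-K(K+t)^{-1}\big]\le s\beta\tr(K+t)^{-1}.
\end{align*}
By the Schur complement formula, each diagonal entry of $(K+t)^{-1}$ has
the law of $1/(t+g_{m-1}(x))$. This is always at most $u^{-2}$, and is at
most $2$ unless $g_{m-1}(x)<\beta/2$. By Lemma~\ref{le:reg} its mean is at
most $2+16u^6\le3$. Hence $\E\tr M(G_m-\tilde G)\le3uN$, while
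$\E\tr MG_m\ge(1-u)N$. By (\ref{white}),
$\eps(m)\ge\kappa\,\E\tr M\tilde G$, which proves (\ref{flow}).

\paragraph{The upper bound.}
Take $s=u$, $v=u^3$, $m=\lceil(1+u)n\rceil$ and $p=\lceil un\rceil$. Given
the first $m$ inputs, let
\[
B=\{x:g_m(x)>2\beta\},\qquad M_B=n\langle1_B\,aa\T\rangle_x,\qquad
M'=M-M_B .
\]
We add $p$ further examples, reducing the offset outside $B$ as we go.
This is a version of the barrier method~\cite{BSS,SV}. Define
\[
v_j=v\Big(1+\frac1{3nv}\Big)^{-j},\quad \Gamma_j=v_jM'+vM_B,\quad
H_j=R+t^{-1}\sum_{l\le m+j}a_la_l\T,
\]
and $\hat G_j=(H_j+\Gamma_j)^{-1}$, so that $\hat G_0=G_m$. The
intermediate operator $F=(H_j+\Gamma_{j+1})^{-1}$ obeys
$F\preceq(v/v_{j+1})G_m$. Thus $t+a\T Fa\le3v/v_{j+1}$ outside $B$.
Averaging the rank one update over the next input gives
\[
\langle\hat G_{j+1}\rangle_x
=F-\Big\langle\frac{Faa\T F}{t+a\T Fa}\Big\rangle_x
\preceq F-(v_j-v_{j+1})FM'F\preceq\hat G_j .
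\]
The last step uses $(F^{-1}+Y)^{-1}\succeq F-FYF$ for $Y\succeq0$.
The mean of $\hat G_p$ given the first $m$ inputs is therefore at most
$G_m$. Write $\Gamma=\Gamma_p$. We have $v_p\le e^{-1/(4u^2)}$ and
$g_m\le\beta/v$, so Lemma~\ref{le:reg} gives
\begin{equation}
\E\tr M\hat G_p\le(1+u)N,\qquad
\E\tr\Gamma\hat G_p\le2v_pN+N\,\E\langle1_B\rangle_x\le3Ne^{-1/(4u^2)}.
\label{barrier}
\end{equation}

Now draw $p+1$ more inputs, and let $T$ be the sum of $t^{-1}a_la_l\T$
over these. With $G^0=(H_p+T)^{-1}$ and $G^\Gamma=(H_p+\Gamma+T)^{-1}$,
\begin{equation}
\tr T(G^0-G^\Gamma)\le\tr(H_p+T)(G^0-G^\Gamma)
=\tr\Gamma G^\Gamma\le\tr\Gamma\hat G_p .
\label{rank}
\end{equation}
Regard the last of these inputs as the test input $x$. Let
$g^0\ge g^\Gamma$ be the values of $a(x)\T G^0a(x)$ and
$a(x)\T G^\Gamma a(x)$ when $x$ is omitted from $T$. By the rank one update
formula and exchangeability, (\ref{barrier}) and (\ref{rank}) imply
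\[
\E\Big[\frac{g^0}{t+g^0}-\frac{g^\Gamma}{t+g^\Gamma}\Big]
\le\frac{3\beta}{u}\,e^{-1/(4u^2)},\qquad \E\,g^\Gamma\le(1+u)\beta .
\]
If $g^\Gamma\le\beta e^{2/u}$ and $g^0>g^\Gamma+u\beta$, the bracket is at
least $u^2\beta e^{-5/u}$. Two applications of Markov's inequality give
\[
\Prob(g^0>g^\Gamma+u\beta)\le2e^{-2/u}+3u^{-3}e^{5/u-1/(4u^2)}\le e^{-1/u}.
\]
Finally $\eps(x,D_{m+2p})\le n\kappa g^0$ because $t\ge\tau$, and
$m+2p\le(1+4u)n$. This proves (\ref{fup}). \qed

\section{The effect of the input dimension}
\label{sec:dim}

It remains to find out when $\En$ is small. On $\R^d$ its counterpart is
$\rho^{-3}\int(w*w)^2$, where $w=S/(S+\kappa)$. Beckner's sharp
Hausdorff--Young inequality~\cite{Be} states, for the exponents $4/3$
and $4$, that
\[
\|\hat w\|_4^4\le\Big(\frac4{3\sqrt3}\Big)^d\|w\|_{4/3}^4 .
\]
Since $0\le w\le1$ and $\int w\le\rho$, we obtain
\begin{equation}
\rho^{-3}\int(w*w)^2\le\Big(\frac4{3\sqrt3}\Big)^d<0.77^d
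\label{beckner}
\end{equation}
for every spectrum, density and noise level. For the results on $\R^d$ we
accordingly set
\[
u=0.77^{d/180},\qquad\delta=\sqrt u ,
\]
and take $d$ to be larger than a suitable absolute constant.

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let $\sigma>0$. In Appendix~\ref{app:limit} we construct periodic
covariance functions of prior variance $C(0)$, on tori of side
$L\to\infty$, with two properties.
\begin{itemize}
\item[(i)] For $n=\rho L^d$, the LC predictions tend to $\LC(\rho)$, and
$\En$ tends to the left hand side of (\ref{beckner}).
\item[(ii)] The periodic posterior variance $\eps_L(X)$ at $0$, given the
inputs $X\cap[-L/2,L/2)^d$, tends to $\eps(0,X)$ for every locally finite
set $X$.
\end{itemize}
By (i), Proposition~\ref{pr:finite} applies for large $L$. The number of
Poisson inputs on the torus has vanishing relative fluctuations, and all
posterior variances are at most $C(0)$. By (ii) and bounded convergence,
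\begin{align}
\eps((1-3u)\rho)&\ge(1-4u)\,\LC(\rho),\nonumber\\
\E\min\{\eps(0,X_{(1+5u)\rho}),z\}&\le(1+2u)\,\LC(\rho)+ze^{-1/u}.
\label{uform}
\end{align}
Rescaling $\rho$ gives (\ref{trunc}) and the lower bound in (\ref{main}).
The choice $z=C(0)$ gives the upper bound. By (\ref{var}), $\eps(0,X)$
decreases to its noise-free value as $\sigma\downarrow0$, so the bounds
extend to $\sigma=0$.
\end{proof}

On a torus of fixed size, large $d$ alone cannot be enough, since the
covariance function may depend on a single coordinate. What matters is the
dimension of the set of learned frequencies. Define
\[
\pi_j=\sup_{\mathcal L}\ \frac1n\sum_{k\in\mathcal L\cap\Z^d}w_k,
\]
where $\mathcal L$ runs over the affine subspaces of $\R^d$ of dimension
at most $j$.

\begin{theorem}\label{th:torus}
There are absolute constants $A,c'>0$ with the following property. In the
setting of Section~\ref{sec:finite}, let $j\ge0$ and suppose that
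$A(e^{-j}+\pi_j+1/n)^{c'}\le\eta\le1/2$. Then for all $z>0$
\begin{align*}
\eps(m)&\ge(1-\eta)\,\LC(n)&&\text{if }m\le(1-\eta)n,\\
\E\min\{\eps(x,D_m),z\}&\le(1+\eta)\,\LC(n)+ze^{-1/\eta}
&&\text{if }m\ge(1+\eta)n .
\end{align*}
If the covariance function is invariant under permutations and sign
changes of the coordinates, then for large $d$ and $n$ one can take
$\eta=O(d^{-c'/2}+n^{-c'})$, with an absolute implied constant.
\end{theorem}

The last statement covers the periodic RBF and Ornstein--Uhlenbeck
scenarios of~\cite{SH}, uniformly in the length scale and the noise level.

\begin{proof}
We use two results on finite sets $U\subset\Z^d$, for $K\ge2$. First, if
$k_1+k_2=k_3+k_4$ has at least $|U|^3/K$ solutions in $U$, there is a
subset $U'$ with $|U'|\ge K^{-O(1)}|U|$ and $|U'+U'|\le K^{O(1)}|U'|$. This
is the Balog--Szemer\'edi--Gowers theorem~\cite{TV}. Second, if
$|U+U|\le K|U|$, a subset of size at least $K^{-O(1)}|U|$ lies in an affine
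subspace of dimension $O(\ln K)$. This is the weak polynomial
Freiman--Ruzsa theorem~\cite{GGMT}. All constants are independent of $d$.

Let $U=\{k:w_k\ge\En/8\}$, so that $|U|\le8n/\En$. Since $\sum w_k\le n$,
we have $\En\le1$, and quadruples with an entry outside $U$ contribute at
most $\En/2$ to $\En$. There are therefore at least $n^3\En/2$ solutions in
$U$, and in particular $|U|\ge n\En/2$. The two theorems give an affine
subspace of dimension $O(\ln(2/\En))$ which carries weight at least
$(\En/2)^{O(1)}n$. Either this dimension exceeds $j$, or
$\pi_j\ge(\En/2)^{O(1)}$. In both cases $\En\le2(e^{-j}+\pi_j)^{c''}$ for
an absolute $c''>0$. Now apply Proposition~\ref{pr:finite} with
$u=\eta\min\{u_0,1/4\}$.

In the symmetric case, $\mathcal L$ lies in a linear subspace of dimension
at most $j+1$. Let $\Pi$ be the orthogonal projection onto it. The average
of $|\Pi k|^2/|k|^2$ over any nonzero orbit is at most $(j+1)/d$, and this
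bounds the fraction of the orbit lying in $\mathcal L$. Thus
$\pi_j\le(j+1)/d+1/n$, and we take $j=\lfloor\sqrt d\rfloor$.
\end{proof}

\section{Improving the upper bound}
\label{sec:rare}

We return to $\R^d$, with $u$ and $\delta$ as above. We show that the
remainder in (\ref{main}) can be exchanged for a blurring of the spectrum
on a doubly exponentially fine scale.

\begin{proposition}\label{pr:blur}
Let $d\ge d_0$ and $\sigma>0$. Let $S$ and $S^+$ be the spectral densities
of two covariance functions without singular part. Suppose that
$S(k+\xi)\le S^+(k)$ for all $k$ and all $\xi$ in a parallelepiped $P$
centred at $0$. Let $\kappa$, $N$ and $\eps^*=\kappa N$ solve
(\ref{LCcont}) for $S^+$ at density $\rho$. If $P$ has volume
$|P|\ge Ne^{-1/\delta}$, then the learning curve for $S$ obeys
\[
\eps((1+7u)\rho)\le(1+7u)\,\eps^* .
\]
\end{proposition}

The idea is that a trigonometric polynomial of degree less than $m$ in
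each variable can be made to vanish at any $m^d-1$ inputs. Multiplying the
prediction weights by it deletes these inputs, at a cost which is only
about exponential in $m$. A typical data set is therefore many deletions
away from a very bad one, and this makes very bad data sets rare.

\begin{proof}
A linear change of variables multiplies $\rho$, $N$ and $|P|$ by the same
factor. We may thus assume $P=[-1/2,1/2]^d$ and $N\le e^{1/\delta}$. Put
$Q=[0,1]^d$, $\vartheta=e^{-2/\delta}$, $\rho_1=(1+5u)\rho$,
$\rho_2=(1+7u)\rho$ and $\bar\eps=\eps(\rho_2)$. Let $Z(X)$ be the
smallest $z\ge0$ for which $\{x\in Q:\eps(x,X)>z\}$ has volume at most
$\vartheta$. Averaging over $Q$, we have for $X=X_{\rho_2}$ and any $z>0$
\begin{equation}
\bar\eps\le\E\min\{\eps(0,X),z\}+\E\,(Z(X)-z)_+
+\vartheta\,\E\sup_{x\in Q}\eps(x,X).
\label{split}
\end{equation}

\emph{The supremum.} Split $\theta=\theta_1+\theta_2$ according to whether
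$S(k)>\kappa$ or not. The prior variance of $\theta_2$ is at most
$2\eps^*$. Hence the posterior variance $\eps_1$ of $\theta_1$ satisfies
$\eps\le2\eps_1+4\eps^*$ and $\eps_1\le2\eps+4\eps^*$ pointwise.

Expanding the posterior error of $\theta_1$ in an orthonormal basis of
random variables gives $\eps_1(x,X)=\sum_jf_j(x)^2$. Here each $f_j$ is the
Fourier transform of an integrable function that vanishes outside
$\{S>\kappa\}$. Let $g(x)=\prod_i\sin(\pi x_i)/(\pi x_i)$. The transform of
$f_j\,g(\cdot-x)$ vanishes outside $\{S^+>\kappa\}$, a set of volume at
most $2N$. By Cauchy--Schwarz and Plancherel,
\[
\eps_1(x,X)\le2N\int\eps_1(y,X)\,g(y-x)^2\,dy .
\]
Since $\int\sup_{x\in Q}g(y-x)^2dy\le3^d$, stationarity gives
\begin{equation}
\vartheta\,\E\sup_{x\in Q}\eps(x,X)\le
20\cdot3^de^{-1/\delta}(\bar\eps+\eps^*)\le u(\bar\eps+\eps^*).
\label{sup}
\end{equation}

\emph{Deleting examples.} Let $m\ge2$ and $Y\subset X$ with $|Y|<m^d$. By
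counting dimensions, there is a sum
$q(x)=\sum_\xi q_\xi e^{2\pi i\xi\cdot x}$ over
$\xi\in\{j/m-1/2:0\le j<m\}^d$ which vanishes on $Y$ and has
$\sum|q_\xi|=1$. Writing $\eps^+$ for the posterior variance belonging to
$S^+$, we claim that
\begin{equation}
|q(x)|^2\,\eps(x,X\setminus Y)\le\eps^+(x,X).
\label{delete}
\end{equation}
Indeed, let weights $c_l$ on $X$ give the function $e(k)$ inside the
modulus in (\ref{var}). If $q(x)\ne0$, the weights $c_lq(x_l)/q(x)$ vanish
on $Y$ and give the function $q(x)^{-1}\sum_\xi q_\xi\,e(k+\xi)$. Now
$\int|e(k+\xi)|^2S\,dk\le\int|e|^2S^+dk$ for $\xi\in P$, and $|q|\le1$. So
(\ref{delete}) follows from the triangle inequality.

Next we bound $q$ from below. By the Tur\'an--Nazarov
inequality~\cite{Na}, there is an absolute constant $A_0$ such that a
polynomial of degree less than $m$ is smaller in modulus than
$(\alpha/A_0)^m$ times its maximum on at most a fraction $\alpha$ of the
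unit circle. The function $|q|$ has period $m$ in each coordinate and
maximum at least $m^{-d}$. Start from a maximum and apply the inequality
to one coordinate at a time, with $\alpha=\vartheta/(2dm^d)$. Outside a
subset of $Q$ of volume at most $\vartheta/2$, this gives
\begin{equation}
|q(x)|^{-2}\le m^{2d}(A_0/\alpha)^{2dm}\le e^{3dm^2/\delta}.
\label{remez}
\end{equation}

By (\ref{uform}) applied to $S^+$, we have
$\Prob(\eps^+(x,X_{\rho_1})\ge20\eps^*/\vartheta)\le\vartheta/5$. Hence,
for a sufficiently large bounded window $W$, the set
\[
\{x\in Q:\eps^+(x,X_{\rho'}\cap W)>20\eps^*/\vartheta\}
\]
has expected volume at most $\vartheta/4$ for all $\rho'\ge\rho_1$. With
probability at least $1/2$ its volume is at most $\vartheta/2$. In that
case (\ref{delete}) and (\ref{remez}) show that
\begin{equation}
Z\big((X_{\rho'}\cap W)\setminus Y\big)\le z_m:=\eps^*e^{4dm^2/\delta}
\quad\text{whenever }|Y|<m^d .
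\label{robust}
\end{equation}

\emph{From deletions to probabilities.} We use an argument of Grimmett
and Piza~\cite{GP}. Let $X'=X_{\rho'}\cap W$, and let $\mathcal A$ be the
event $Z(X')>z_m$. It is preserved by deleting points, and we may assume
that it is not empty. Let $H$ be the least number of deletions that brings
$X'$ into $\mathcal A$. By (\ref{robust}), $\E H\ge m^d/2$.

The number $|X'|-H$ is the size of the largest subset of $X'$ lying in
$\mathcal A$. It increases with $X'$, and equals $|X'|$ on $\mathcal A$.
Increasing and decreasing functions of a Poisson process are negatively
correlated (the Harris--FKG inequality~\cite{LP}). Therefore
\[
\frac{d\ln\Prob(\mathcal A)}{d\ln\rho'}
=\E\big[\,|X'|\;\big|\;\mathcal A\,\big]-\E|X'|\le-\E H\le-m^d/2 .
\]
Since $\ln(\rho_2/\rho_1)\ge u$, and inputs outside $W$ can only reduce
$Z$, we get $\Prob(Z(X_{\rho_2})>z_m)\le e^{-um^d/2}$. Because
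$u\delta\,2^d/d\to\infty$, it follows for large $d$ that
\begin{equation}
\E\,(Z-z_2)_+\le\sum_{m\ge2}z_{m+1}e^{-um^d/2}\le u\eps^* .
\label{tail}
\end{equation}

Finally take $z=z_2$ in (\ref{split}). We have
$z_2e^{-1/u}=\eps^*e^{16d/\delta-1/\delta^2}\le u\eps^*$. Since
$\eps\le\eps^+$, (\ref{uform}) bounds the first term by $(1+3u)\eps^*$.
Together with (\ref{sup}) and (\ref{tail}) this gives
$(1-u)\bar\eps\le(1+5u)\eps^*$, where we have used that
$\bar\eps\le C(0)$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
The lower bound is part of Theorem~\ref{th:all}. For the upper bound we
may assume $\sigma>0$ and $C(0)>0$. Let $\kappa$ and $N_0$ solve
(\ref{LCcont}) for $S$ at density $\rho$. Choose $b$ so that the ball
$\|k\|\le b$ has volume $uN_0$, and put
\[
S^+(k)=\psi\big((\|k\|-ub/d)_+\big).
\]
Outside this ball $S^+(k)\le S((1-u/d)k)$. Hence $S^+$ is integrable, and
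at the same $\kappa$ it has
\[
N\le uN_0+(1-u/d)^{-d}N_0\le(1+3u)N_0 .
\]
The corresponding density and LC prediction thus exceed those for $S$ by
at most a factor $1+3u$.

In an Auerbach basis, the unit ball of $\|\cdot\|$ lies between the
$\ell^1$ and $\ell^\infty$ balls. Every ball therefore contains a centred
parallelepiped with at least $d^{-d}$ times its volume. Applied to the
ball of radius $ub/d$, this gives an admissible $P$ with
$|P|\ge(u/d^2)^duN_0\ge Ne^{-1/\delta}$. Proposition~\ref{pr:blur} now
yields $\eps((1+11u)\rho)\le(1+11u)\LC(\rho)$, as required.

For the Mat\'ern case, $S\propto(1+\|k\|^2)^{-\nu-d/2}$ with a Euclidean
norm. For $y\ge1$ we have $S(k)/y\le S(y^{1/(2\nu+d)}k)$, so that
$N(y\kappa)\le y^{-d/(2\nu+d)}N(\kappa)$. Thus
$-d\ln\rho/d\ln\kappa\ge d/(2\nu+d)$, while $0\le d\ln\LC/d\ln\kappa\le1$.
It follows that $|d\ln\LC/d\ln\rho|\le1+2\nu/d$, which gives the last claim.
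\end{proof}

\section{How good can the approximation be?}
\label{sec:sharp}

We now show that the error of the LC approximation can really be of
exponential order, so that Theorems~\ref{th:all} and~\ref{th:mono} would
be false with $\delta=o((2/3)^{3d})$. Take the spectrum studied
in~\cite{NCV}, $S=1$ on $[-1/2,1/2]^d$ and $S=0$ elsewhere. Let
$\rho=\sigma^2=1/y$ with $y\le1$. Solving (\ref{LCcont}) gives
\[
\LC=\frac{y-2+\sqrt{4+y^2}}{2y}=\frac12+\frac y8+O(y^3).
\]

On a torus of odd side $L$, give each of the $L^d$ frequencies $k/L$ in
this cube the eigenvalue $L^{-d}$. Let $\phi(x)$ be the vector of the
corresponding Fourier waves. With Poisson inputs the learning curve is
\[
\E\,L^{-d}\tr(2+Y)^{-1},\qquad Y=yL^{-d}\sum_l\phi(x_l)\phi(x_l)^*-I .
\]
The moment $m_j=\E\,L^{-d}\tr Y^j$ is a sum over the partitions of the $j$
factors into blocks of size at least two. A partition with $b$ blocks
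imposes $b-1$ independent linear constraints on $j$ frequencies. It
contributes $y^{j-b}$ times a number in $[0,1]$, namely the number of
solutions divided by $L^{d(j-b+1)}$. Hence
\[
m_1=0,\quad m_2=y,\quad m_3=y^2,\quad m_4=(2+e_L)y^2+y^3,\quad m_5\le11y^3,
\]
where $e_L\to(2/3)^d$ counts the solutions of $k_1+k_3=k_2+k_4$.

For $x>-2$ we have $(2+x)^{-1}\ge\sum_{j=0}^5(-x)^j/2^{j+1}$. The periodic
covariance functions converge pointwise to $C$, so by (\ref{var}) and
Fatou's lemma their learning curves have upper limit at most $\eps(\rho)$.
We conclude that
\[
\eps(\rho)-\LC(\rho)\ge\frac{(2/3)^d}{32}\,y^2-O(y^3),
\]
with an absolute implied constant. If $y$ is a small multiple of
$(2/3)^d$, the right hand side is of order $(2/3)^{3d}$. A relative change
$\delta$ in $\rho$ alters $\LC$ by only $O(\delta)$ here, and this proves
the claim.

\section{Conclusion}

For stationary processes with Poisson inputs in high dimension, the
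spectrum predicts the learning curve, with the accuracy stated in
Theorem~\ref{th:all} and uniformly in the covariance function, the input
density and the noise. The reason is the factor $(4/3\sqrt3)^d$ in
Beckner's inequality. A finite group offers no such factor. This is
consistent with the discrete counterexample of~\cite{SH}, which for equal
eigenvalues and uniform inputs is a stationary process on a finite group.

Several questions remain. We have made no attempt to optimize $c$ and
$d_0$, and our bounds do not explain the good agreement found numerically
in~\cite{SH} for $d\le4$. We have removed the remainder in (\ref{main})
only for spectra that are insensitive to very fine blurring, and do not
know whether it is ever needed. Finally, non-uniform input distributions
and mismatched priors are outside the scope of our results.

\appendix

\section{The regularized problem}
\label{app:reg}

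Here we prove Lemma~\ref{le:reg}. We first show that for every unit
vector $b$,
\begin{equation}
n\langle(b\T a(x))^4\rangle_x\le\En^{1/3}\le u^{60}.
\label{four}
\end{equation}
Take integrals and norms with respect to $n$ times the input distribution.
Let $f=b\T a$ and $\chi(x-x')=a(x)\T a(x')$, so that $\|f\|_2\le1$ and
$\|\chi\|_4^4=\En$. Since $\|f\|_4^4=b\T\!\int f^3a$, the inequalities of
Cauchy--Schwarz, Young and H\"older give in turn
\[
\|f\|_4^8\le\iint f^3(x)\chi(x-x')f^3(x')
\le\|\chi\|_4\|f^3\|_{8/7}^2\le\En^{1/4}\|f\|_4^5 .
\]
This proves (\ref{four}).

(a) Let $b=a(x)/\sqrt\beta$, and let $G^{(l)}$ be $G_m$ with example $l$
omitted. Then
\[
b\T G_mb=b\T G^{(l)}b-d_l,\qquad
d_l=\frac{(b\T G^{(l)}a_l)^2}{t+a_l\T G^{(l)}a_l}\ge0 .
\]
By (\ref{four}), the average of $d_l^2$ over $x_l$ is at most
$u^{60}/(ns^2v^4)\le u^{42}/n$. Write $\E_l$ for the expectation given the
first $l$ inputs, and $U_l=\E_ld_l$. The martingale differences of
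$b\T G_mb$ are $\E_{l-1}U_l-U_l$, and $\E_{l-1}U_l^2\le u^{42}/n$. The
variance is therefore at most $V=2u^{42}$. As in~\cite{Ma}, we use
$e^{-y}\le1-y+y^2/2$ for $y\ge0$ to obtain
\[
\E_{l-1}e^{\lambda(\E_{l-1}U_l-U_l)}\le e^{\lambda^2u^{42}/(2n)},
\qquad\lambda\ge0 .
\]
Thus $\Prob(b\T G_mb>r+1/2)\le e^{-1/(8V)}$, which proves (a).

(b) We use the standard leave-one-out identity for resolvents
(see e.g.~\cite{BZ}). With $a=a(x)$ for an independent input $x$, it reads
\[
I=\E\,G_{m+1}\,(R+vM)+(m+1)\,\E\,\frac{G_maa\T}{t+g_m(x)} .
\]
Replacing $G_{m+1}$ by $G_m$ changes the first term by at most
$1/(nsv^2)$ in norm. Replacing $g_m(x)$ by $\beta r$ changes the matrix
element of the second term between unit vectors $b,b'$ by at most
\[
\frac{m+1}{s^2}\Big(\E(b\T G_ma)^2\Big)^{1/2}
\Big(\E(a\T b')^2(g_m(x)-\beta r)^2\Big)^{1/2}\le\frac{2\sqrt V}{s^2v}.
\]
Here we have used the variance bound for each fixed $x$. Put
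\[
\omega=v+\frac{(m+1)/n}{t+\beta r}.
\]
Since $\|(R+\omega M)^{-1}\|\le1/v$, we conclude that
\[
\|\E\,G_m-(R+\omega M)^{-1}\|\le\frac{2\sqrt V}{s^2v^2}+\frac1{nsv^3}\le u^8 .
\]
Because $R+M=I$, it follows that
\[
\min\{1,1/\omega\}-u^8\le r\le\max\{1,1/\omega\}+u^8 .
\]
Note that $t+\beta r=\tau+\beta(r+s)$ lies between $1$ and $r+s$.

If $m\ge(1+s)n$ and $r>1$, then $\omega\ge(1+s)/(r+s)$. Hence
$r\le(r+s)/(1+s)+u^8$, which gives $r\le1+2u^8/s\le1+u$.

If $m+1\le(1-v)n$, then $1/\omega\ge\min\{1,r+s\}$. Hence
$r\ge\min\{1,r+s\}-u^8$. As $s>u^8$, this forces $r\ge1-u^8$. \qed

\section{From periodic to infinite input spaces}
\label{app:limit}

We construct the periodic covariance functions used in the proof of
Theorem~\ref{th:all}. For an integer $J$ let
$h(x)=\prod_i(1-|x_i|/J)_+$. Its Fourier transform $\hat h$ is a Fej\'er
kernel, and $Ch$ has the continuous spectral density
$S_J=\mathsf S*\hat h$. Continue $Ch$ periodically with period $L\ge4J$.
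The eigenvalues are $L^{-d}S_J(k/L)$, and their sum is $C(0)$.

Let $\tilde S_J$ be the step function with the values $S_J(k/L)$ on cells
of side $1/L$. As $L\to\infty$ it tends to $S_J$ pointwise, and it has the
same integral, so it also converges in $L^1$. We choose $L=L(J)$ such that
$\|\tilde S_J-S_J\|_1\le1/J$, and let $J\to\infty$.

(i) We have $S*\hat h\to S$ in $L^1$. The singular part of $\mathsf S$ is
carried by open sets of arbitrarily small volume, and after convolution
with $\hat h$ its mass outside any such set tends to zero. Therefore
$\int\min\{1,|\tilde S_J-S|\}\to0$, and
$\tilde S_J/(\tilde S_J+\kappa)\to S/(S+\kappa)$ in $L^1$ for each
$\kappa>0$.

After rescaling $\kappa$ by $L^d$, equation (\ref{LC}) with $n=\rho L^d$ is
just (\ref{LCcont}) for $\tilde S_J$. Since $N+\sigma^2/\kappa$ is
continuous and strictly decreasing in $\kappa$, the solutions converge.
Hence so do the LC predictions and, in $L^1$, the weights $w$.

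For step functions with values in $[0,1]$ and bounded integrals, $\En$ is
Lipschitz in the $L^1$ norm, uniformly in $L$. The same holds for its
continuum counterpart. We may thus approximate $w$ by a continuous function
of compact support, for which $\En$ is a Riemann sum. This gives
$\En\to\rho^{-3}\int(w*w)^2$.

(ii) The periodic covariance functions converge pointwise to $C$. The error
of any fixed finite set of weights therefore converges, and
$\limsup\eps_L(X)\le\eps(0,X)$.

Conversely, on $[-L/2,L/2]^d$ we have the Fourier series
\[
h(x)e^{2\pi i\xi\cdot x}=\sum_{k\in\Z^d}p_k(\xi)\,e^{2\pi ik\cdot x/L},
\qquad p_k(\xi)=L^{-d}\hat h(\xi-k/L)\ge0 .
\]
Setting $x=0$ shows that $\sum_kp_k(\xi)=1$. Given weights $c_l$ on the
torus, use the weights $c_lh(x_l)$ in (\ref{var}). By Jensen's inequality,
\[
\Big|1-\sum_lc_lh(x_l)e^{2\pi i\xi\cdot x_l}\Big|^2
\le\sum_kp_k(\xi)\Big|1-\sum_lc_le^{2\pi ik\cdot x_l/L}\Big|^2 .
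\]
The integrals $\int p_k\,d\mathsf S$ are exactly the periodic eigenvalues,
and the noise term does not increase because $|h|\le1$. Hence
$\eps(0,X)\le\eps_L(X)$. \qed

\begin{thebibliography}{99}

\bibitem{BZ} Z.~Bai and W.~Zhou. Large sample covariance matrices without
independence structures in columns. \emph{Statistica Sinica} 18, 2008.

\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{Be} W.~Beckner. Inequalities in Fourier analysis.
\emph{Ann. of Math.} 102, 1975.

\bibitem{BCP} B.~Bordelon, A.~Canatar and C.~Pehlevan. Spectrum dependent
learning curves in kernel regression and wide neural networks.
arXiv:2002.02561.

\bibitem{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression.
\emph{Ann. Statist.} 52, 2024.

\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local
law for non-separable sample covariance matrices. arXiv:2602.17960.

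\bibitem{GGMT} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao. On a
conjecture of Marton. \emph{Ann. of Math.} 201, 2025.

\bibitem{GP} G.~Grimmett and M.~Piza. Decay of correlations in
random-cluster models. \emph{Comm. Math. Phys.} 189, 1997.

\bibitem{JBM} H.~Jin, P.~K.~Banerjee and G.~Mont\'ufar. Learning curves for
Gaussian process regression with power-law priors and targets.
arXiv:2110.12231.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson
Process}. Cambridge University Press, 2017.

\bibitem{LG} L.~Le~Gratiet and J.~Garnier. Regularity dependence of the
rate of convergence of the learning curve for Gaussian process regression.
arXiv:1210.2879.

\bibitem{MO} D.~Malzahn and M.~Opper. Statistical mechanics of learning: a
variational approach for real data. \emph{Phys. Rev. Lett.} 89, 2002.

\bibitem{Ma} A.~Maurer. A bound on the deviation probability for sums of
non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4, 2003.

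\bibitem{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of
kernel ridge regression: deterministic equivalents, test error, and GCV
estimator. arXiv:2403.08938.

\bibitem{Na} F.~Nazarov. Local estimates for exponential polynomials and
their applications to inequalities of the uncertainty principle type.
\emph{St. Petersburg Math. J.} 5, 1994.

\bibitem{NCV} A.~Nordio, C.-F.~Chiasserini and E.~Viterbo. Reconstruction
of multidimensional signals from irregular noisy samples.
\emph{IEEE Trans. Signal Process.} 56, 2008.

\bibitem{S99} P.~Sollich. Learning curves for Gaussian processes.
\emph{Advances in Neural Information Processing Systems} 11, 1999.

\bibitem{SH} P.~Sollich and A.~Halees. Learning curves for Gaussian process
regression: approximations and bounds. \emph{Neural Computation} 14, 2002.
arXiv:cond-mat/0105015.

\bibitem{SV} N.~Srivastava and R.~Vershynin. Covariance estimation for
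distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 2013.

\bibitem{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge
University Press, 2006.

\end{thebibliography}
\end{document}
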